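# An Accelerated Ray Search Method for Smooth Convex Problems under Unknown Radial Scalings with a Known Center

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conic and fractional models are quadratics composed with a radial scaling $s\mapsto\theta(s)s$. We show that an unknown scaling of this kind can be removed at logarithmic cost, without being modeled. Suppose that, on the null space of the linear constraints, the objective is $h(\theta(s)s)$, where $h$ is convex, has an $L$-Lipschitz gradient, and has a minimizer of norm at most $R$. The scaling is $C^1$, increases along rays, and has a known center; a known ball contains all points better than the center. Put $Q=LR^2/\varepsilon$. A deterministic method reaches accuracy $\varepsilon$ with $O(\sqrt Q\log\log Q)$ searches along rays, whatever the scaling. If $\theta$, $1/\theta$, and the relative radius of the ball are bounded by constants, it uses $O(\sqrt Q\log(KQ))$ evaluations, where $K$ bounds the logarithmic derivative of $\theta$. In high dimension every deterministic method needs $\Omega(\sqrt Q\log K)$ evaluations, so the bound is optimal when $K$ is at least a fixed positive power of $Q$. For a strictly convex quadratic $h$ in $d$ variables, $d+1$ exact ray searches suffice. If the center is unknown, deterministic methods need $\Omega(K^2)$ evaluations in high dimension.

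## 1. Introduction

The problem studied here is

$$\min_{x\in\mathbb R^n}F(x)\qquad\text{s.t.}\quad A^Tx=b,\tag{1}$$

where $A\in\mathbb R^{n\times m}$ has rank $m$ and $F$ is known through its values and gradients.

Davidon [1] introduced conic models to capture behavior that a quadratic misses. Zhu, Ni, and Zeng [2] enlarged them to fractional models, and Zhu, Ni, Zhang, and Yang [3] applied these to (1) by a null space technique. Their model can be written as

$$\psi(s)=q(\theta(s)s),\qquad q(w)=g^Tw+\tfrac12w^TBw,\qquad \theta(s)=\frac{1+a_3^Ts}{(1-a_1^Ts)(1-a_2^Ts)}.\tag{2}$$

The conic model is the case $a_2=a_3=0$. Further horizontal vectors would give richer factors $\theta$, with more parameters to estimate and harder subproblems. The analysis in [3] gives convergence of a subsequence of reduced gradients to zero. It leaves open how much nonlinearity of this kind a method can remove, and at what cost.

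We answer this question when $q$ is replaced by any smooth convex function $h$, and $\theta$ by any positive $C^1$ function for which $s\mapsto\theta(s)s$ increases along rays. Both functions are unknown. The composite need not be quasiconvex or have a Lipschitz gradient. We assume that the center $s=0$, a ball containing the initial level set, and the bounds in Definition 1 are known. With $Q=LR^2/\varepsilon$, the results are as follows.

* Accuracy $\varepsilon$ is reached with $O(\sqrt Q\log\log Q)$ ray searches, uniformly over all such scalings. Each search is a bisection whose length is logarithmic in $Q$ and in the bounds on the scaling and the ball (Theorem 9).
* When the size of $\theta$ and $1/\theta$ and the relative radius of the ball are bounded, the cost is $O(\sqrt Q\log(KQ))$ evaluations. Deterministic methods need $\Omega(\sqrt Q\log K)$ in high dimension (Theorem 11).
* With exact searches, finite termination extends from conic functions to all such scalings of strictly convex quadratics (Theorem 4).
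* Without knowledge of the center, the deterministic cost in high dimension is at least quadratic in $K$ (Theorem 12).

Finite termination for conic functions is due to Davidon; see Gourgeon and Nocedal [4]. For a general hidden change of variables, Fatkhullin, He, and Hu [5] obtain unaccelerated rates. In the smooth case their constants depend polynomially on the Lipschitz constants of the gradient and of the inverse map. Nesterov's rate [6] has been extended to quasar-convex functions by Hinder, Sidford, and Sohoni [7], and to functions arising from geodesic maps by Martínez-Rubio [8], again with polynomial dependence on the distortion. Our bounds depend on the distortion only through logarithms.

Minimization over subspaces through the starting point goes back to Nemirovski [9]. We also use Polyak's step [10], a binary search for the momentum parameter in the spirit of [7], and the smoothed resisting oracle of Guzmán and Nemirovski [11]. The observation behind the method is that the derivative of $\theta$ drops out of the gradient at the minimizer along a ray.

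Section 2 removes the constraints and defines the problem class. Section 3 describes the ray search. Section 4 gives the accelerated algorithm and its global convergence rate. Section 5 proves the lower bounds.

## 2. The Radially Scaled Problem

Let $x_0$ be feasible, let $d=n-m$, and let the columns of $Z\in\mathbb R^{n\times d}$ be an orthonormal basis of the null space of $A^T$. Then (1) is the minimization of $f(s)=F(x_0+Zs)$. Radial scalings are compatible with this reduction. If $F(x_0+r)=\hat h(\hat\theta(r)r)$, then $f(s)=h(\theta(s)s)$ with $h(w)=\hat h(Zw)$ and $\theta(s)=\hat\theta(Zs)$. We therefore work in $\mathbb R^d$, with the Euclidean norm.

**Definition 1.** Let $L,R,\Delta>0$, let $M,K\ge2$, and put $\Omega=\{s:\|s\|\le\Delta\}$. The class $\mathcal F(L,R,\Delta,M,K)$ consists of the functions

$$f(s)=h(\rho(s)),\qquad \rho(s)=\theta(s)s,\qquad s\in\Omega,$$

with the following properties.

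(i) The function $h$ is convex on $\mathbb R^d$, its gradient is $L$-Lipschitz, and it has a minimizer $w_*$ with $\|w_*\|\le R$.

(ii) The function $\theta$ is $C^1$ on $\Omega$, and

$$M^{-1}\le\theta(s)\le M,\qquad \|s\|\,\|\nabla\theta(s)\|\le K\theta(s),\qquad \theta(s)+s^T\nabla\theta(s)>0.\tag{3}$$

(iii) $f(s)\ge f(0)$ whenever $\|s\|=\Delta$.

A method knows the five parameters, and one *evaluation* returns $f(s)$ and $\nabla f(s)$. We write $h_*=h(w_*)$ and assume $Q=LR^2/\varepsilon\ge2$.

The minimum of $f$ equals $h_*$. Indeed, if $h_*<h(0)$, then $h<h(0)$ on the segment $(0,w_*]$, and (iii) forces this segment to lie in $\rho(\Omega)$.

**Remark 2.** In [3] the horizontal vectors satisfy $\|a_i\|\Delta\le\epsilon_1<1/3$. The factor in (2) then satisfies (3) with $M=3$ and $K=2$. In particular,

$$1+\frac{s^T\nabla\theta(s)}{\theta(s)}\ \ge\ 1-\frac{\epsilon_1}{1-\epsilon_1}-\frac{2\epsilon_1}{1+\epsilon_1}=\frac{1-3\epsilon_1}{1-\epsilon_1^2},$$

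and equality can occur. Thus $1/3$ is exactly the threshold below which every such fractional scaling has a positive derivative along rays.

The chain rule gives

$$\nabla f(s)=\theta(s)\nabla h(\rho(s))+\bigl(s^T\nabla h(\rho(s))\bigr)\nabla\theta(s).\tag{4}$$

For $s=\tau u$ with $\|u\|=1$ and $\tau\ge0$, it follows that

$$u^T\nabla f(s)=\bigl(\theta(s)+s^T\nabla\theta(s)\bigr)\,u^T\nabla h(\rho(s)).\tag{5}$$

So $f$ and $h$ have radial derivatives of the same sign. Where these vanish, the last term of (4) vanishes too.

## 3. The Ray Search Method

Put $W=MΔ+2R$. The following procedure searches the ray from the center in a direction $e$, with tolerance $0<\xi\le LW^2$.

**Subalgorithm 3.1 (ray search).**

*Step 1.* If $e^T\nabla f(0)\ge0$, which includes $e=0$, return $y=0$ and $p=\nabla f(0)$.

*Step 2.* Put $u=e/\|e\|$. Bisect the interval $[0,\Delta]$

$$\left\lceil\log_2\frac{2(K+2)^2LW^2}{\xi}\right\rceil\tag{6}$$

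times. Keep the right half if $u^T\nabla f(\tau u)<0$ at the midpoint $\tau$, and the left half otherwise.

*Step 3.* Let $\tau$ be the right endpoint of the last interval. Return $y=\tau u$ and $p=\nabla f(y)-(u^T\nabla f(y))u$.

For a returned pair we write $G=p/\theta(y)$. The method knows the direction of $G$ but not its length.

**Lemma 3.** The output of Subalgorithm 3.1 satisfies

$$G^Te\ge0,\qquad f(y)\le h(te)+\xi\quad\text{for all }t\ge0,\tag{7}$$

$$h(w)\ge f(y)+G^Tw-\xi\quad\text{for all }\|w\|\le W,\tag{8}$$

$$h(\rho(y)+r)\le f(y)+G^Tr+L\|r\|^2+\xi\quad\text{for all }r.\tag{9}$$

*Proof.* If the search ends in Step 1, then $G=\nabla h(0)$, and the claims follow from convexity and smoothness.

Otherwise, the radial derivative of $h$ is negative at $0$. It is nonnegative at $\rho(\Delta u)$, by (iii) and convexity. By (5), the image of the last interval contains a minimizer $\bar w$ of $h$ on the ray, and $\bar g=\nabla h(\bar w)$ is orthogonal to $u$.

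The derivative of $\tau\mapsto\tau\theta(\tau u)$ is at most $M(K+1)$. Hence (6) gives

$$\|\rho(y)-\bar w\|\le\eta:=\frac{\xi}{2(K+2)LW}.$$

Therefore $0\le f(y)-h(\bar w)\le L\eta^2/2\le\xi/2$. Since $G^Te=0$, this proves (7).

Let $g=\nabla h(\rho(y))$. Then $\|g-\bar g\|\le L\eta$ and $|u^Tg|\le L\eta$. By (3) and (4), the vector $\nabla f(y)/\theta(y)$ is within $(K+1)L\eta$ of $\bar g$. Projection orthogonal to $u$ fixes $\bar g$, so

$$\max\{\|G-\bar g\|,\ \|G-g\|\}\le(K+2)L\eta=\frac{\xi}{2W}.$$

Now (8) follows from $h(w)\ge h(\bar w)+\bar g^Tw$. Finally, (9) follows from smoothness at $\rho(y)$ and

$$(g-G)^Tr\le\frac L2\|r\|^2+\frac{\xi^2}{8LW^2}\le\frac L2\|r\|^2+\xi.\qquad\square$$

We first give two consequences that depend on the dimension. An *exact* ray search returns a minimizer of $f$ on the ray, with its value and gradient.

**Theorem 4.** Let $f\in\mathcal F(L,R,\Delta,M,K)$, and suppose that $h$ is a strictly convex quadratic. Then the minimizer of $f$ can be found with at most $d+1$ exact ray searches and $O(d)$ storage.

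*Proof.* Replacing $\theta$ by $\theta/\theta(0)$ and rescaling the argument of $h$, we may assume $\theta(0)=1$. Then $h(w)=f(0)+g^Tw+\frac12w^TBw$, where $g=\nabla f(0)$ is known. Assume $g\ne0$, since otherwise $0$ is the minimizer.

If $g^Te<0$, the search along $e$ returns $y\ne0$, and $w=\rho(y)$ satisfies $w^T(g+Bw)=0$. Hence $f(y)-f(0)=\frac12g^Tw$. Together with (4), this gives

$$\theta(y)=\frac{2(f(y)-f(0))}{g^Ty},\qquad Bw=\frac{\nabla f(y)}{\theta(y)}-g.$$

One search therefore determines $Be$.

Apply the conjugate gradient method to $h$ from $w_0=0$. Its direction $e_k$ is conjugate to its iterate $w_k$, so before termination

$$g^Te_k=(g+Bw_k)^Te_k=-\|g+Bw_k\|^2<0.$$

Each step thus costs one search, and $w_*$ is known after at most $d$ steps. A last search along $w_*$ returns the minimizer of $f$. $\square$

**Theorem 5.** For $f\in\mathcal F(L,R,\Delta,M,K)$, a point with $f(s)-h_*\le\varepsilon$ can be found with $O(d\log Q)$ calls of Subalgorithm 3.1, each with $\xi=\varepsilon/4$.

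*Proof.* We use the center of gravity method in the variable $w$, starting with the ball of radius $2R$. Search along the centroid of the current body, and retain the part where $p^Tw<0$. By (7), the discarded closed half-space contains the centroid. By Grünbaum's theorem [12], such a half-space contains more than a third of the volume of a convex body.

Suppose that all returned values exceed $h_*+\varepsilon$. On the ball of radius $\sqrt{\varepsilon/L}$ about $w_*$ we have $h\le h_*+\varepsilon/2$, so (8) gives $G^Tw<0$ there. Thus $p\ne0$, and this ball is never cut. After $k$ searches, $(2/3)^k\ge(4Q)^{-d/2}$. Hence the best of the first $O(d\log Q)$ returned points has the required accuracy. $\square$

## 4. New Accelerated Algorithm and Its Global Convergence

For general $h$, the value $\theta(y)$ cannot be recovered as in Theorem 4. We therefore cannot form the convex combinations in $w$ that an accelerated gradient method needs. Instead, each iteration asks for a reduction $D$ from the current value $v$. If it fails, it improves an auxiliary vector $z$ that approximates a multiple of $w_*$.

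**Subalgorithm 4.1 (probe along $e$).** Both ray searches use $\xi=D/2$.

*Step 1.* Search along $e$ to obtain $(y,p)$. If $f(y)\le v-D$, report success with $y$.

*Step 2.* Put $E=f(y)-v+2D$. If $p\ne0$, search along $y-2Ep/\|p\|^2$ to obtain $y'$. If $f(y')\le v-D$, report success with $y'$.

*Step 3.* Otherwise report failure and return $(y,p)$.

**Lemma 6.** A failed probe satisfies

$$\|G\|^2\le4LE,\qquad -G^Tw_*\ge v-h_*-\tfrac32D.\tag{10}$$

*Proof.* Since $f(y)>v-D$, we have $E>0$, and the second inequality follows from (8).

Suppose that $\|G\|^2>4LE$. The Polyak step is compatible with the scaling, in the sense that

$$\theta(y)\left(y-\frac{2Ep}{\|p\|^2}\right)=\rho(y)-\frac{2EG}{\|G\|^2}.$$

By (7) and (9),

$$f(y')\le f(y)-2E+\frac{4LE^2}{\|G\|^2}+2\xi<f(y)-E+D=v-D.$$

This contradicts failure. $\square$

The next algorithm is one phase of the method. Its purpose is to reduce the error from $2\delta$ to $\delta$.

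**Algorithm 7.**

*Step 0.* Take $s\in\Omega$, $z\in\mathbb R^d$, $0<\delta\le LR^2$, and an integer $N\ge3$. Put

$$D=\delta/N,\qquad \lambda=\sqrt{3D/L}.$$

Perform Steps 1–4 a total of $2N$ times, unless told to stop, and return $s$. Whenever a probe succeeds, replace $s$ by the point found, keep $z$, and end that iteration.

*Step 1.* Put $v=f(s)$. Probe along $s$, obtaining $(\bar y,\bar p)$.

*Step 2.* Compute

$$\theta_-=\max\left\{\frac1M,\frac{\|\bar p\|}{\sqrt{12LD}}\right\},\qquad \theta_+=\min\left\{M,\frac{2R\|\bar p\|}{\delta}\right\}.$$

If $\theta_->\theta_+$, stop. Otherwise put $J=\lceil\log_2(\theta_+/\theta_-)\rceil$, $j_-=-1$, and $j_+=J+1$.

*Step 3.* While $j_+-j_->1$, put $j=\lfloor(j_-+j_+)/2\rfloor$ and probe along

$$\bar y+2^j\lambda z/\theta_+,$$

obtaining $(y_j,p_j)$. If $p_j=0$, stop. Set $j_-=j$ if $p_j^Tz<0$, and $j_+=j$ otherwise.

*Step 4.* For $j\in\{j_-,j_+\}$, put $z_j=z$ if $j\notin\{0,\dots,J\}$. Otherwise put

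$$z_j=z-\left(\hat p_j^Tz+\sqrt{(\hat p_j^Tz)^2+1}\right)\hat p_j,\qquad \hat p_j=\frac{p_j}{\|p_j\|}.\tag{11}$$

Replace $z$ by $(z_{j_-}+z_{j_+})/2$.

Formula (11) takes the longest step along $-p_j$ that increases $\|z\|^2$ by at most one. It does not use the unknown length of $G_j$.

**Lemma 8.** Put $\Lambda_0=16L\lambda/\delta$, so that $\Lambda_0^2=768L/(N\delta)$. Suppose that the input of Algorithm 7 satisfies

$$f(s)-h_*\le2\delta,\qquad \|z-\Lambda w_*\|^2\le N\quad\text{for some }\Lambda\ge\Lambda_0.\tag{12}$$

Then its output satisfies $f(s)-h_*\le\delta$.

*Proof.* Suppose not. The values $v$ do not increase, so $v-h_*>\delta$ throughout. By (10) and $D\le\delta/3$, every failed probe satisfies

$$-G^Tw_*\ge\delta/2,\qquad\text{and hence}\qquad\|G\|\ge\delta/(2R).\tag{13}$$

Consider an iteration in which no probe succeeds. Since $\rho(s)$ lies on the first ray, (7) gives $f(\bar y)\le v+D/2$. By (10), $\|\bar G\|^2\le12LD$. Together with (13) and (3), this shows that

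$$\theta(\bar y)=\|\bar p\|/\|\bar G\|\in[\theta_-,\theta_+].$$

Also $p_j\ne0$ by (13), so neither stopping test applies.

Put $\lambda_j=2^j\lambda\,\theta(\bar y)/\theta_+$. Since $\lambda_0\le\lambda\le\lambda_J$, some index $i\in\{0,\dots,J\}$ satisfies

$$\lambda\le\lambda_i\le2\lambda.$$

The ray of probe $j$ contains $\rho(\bar y)+\lambda_jz$. Thus (7) gives $G_j^T\rho(\bar y)\ge-\lambda_jG_j^Tz$. Applying (8) at $\rho(\bar y)$, we get

$$v+\frac D2\ \ge\ f(\bar y)\ \ge\ f(y_j)-\lambda_jG_j^Tz-\frac D2.$$

By (10), it follows that

$$\|G_j\|^2\le4L\bigl(\lambda_jG_j^Tz+3D\bigr).\tag{14}$$

At the end of Step 3 we have $j_+=j_-+1$. If $i\le j_-$, choose $j=j_-$; then $G_j^Tz<0$ and $\lambda_j\ge\lambda_i$. Otherwise choose $j=j_+\le i$; then $G_j^Tz\ge0$ and $\lambda_j\le\lambda_i$. In either case $j$ was probed, and (14) remains true with $\lambda_i$ in place of $\lambda_j$.

For this index and $t=1/(2L\lambda_i)$,

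$$\|z-tG_j\|^2-\|z\|^2=t^2\|G_j\|^2-2tG_j^Tz\le\frac{3D}{L\lambda_i^2}\le1.$$

By the maximality of the step in (11), $z_j=z-t_jG_j$ with $t_j\ge t\ge1/(4L\lambda)$. Hence (13) gives

$$(z_j-z)^Tw_*\ge\frac{\delta}{8L\lambda}.$$

For the other endpoint, the corresponding quantity is nonnegative, again by (13). The average $z^+$ formed in Step 4 therefore satisfies

$$\|z^+\|^2\le\|z\|^2+1,\qquad (z^+-z)^Tw_*\ge1/\Lambda_0.$$

Consequently,

$$\|z^+-\Lambda w_*\|^2\le\|z-\Lambda w_*\|^2+1-2\Lambda/\Lambda_0\le\|z-\Lambda w_*\|^2-1.$$

By (12), at most $N$ iterations are unsuccessful. Fewer than $N$ are successful, since $N$ successes would reduce the value by at least $\delta$. This contradicts the completion of $2N$ iterations. $\square$

**Theorem 9.** Let $f\in\mathcal F(L,R,\Delta,M,K)$, and put $\ell=\log_2\log_2(2\min\{M,Q\})$.

(a) A deterministic method with $O(d)$ storage finds $s$ with $f(s)-h_*\le\varepsilon$ using $O(\ell\sqrt Q)$ ray searches.

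(b) Suppose also that $h(w)-h_*\ge\frac\mu2\|w-w_*\|^2$ for all $w$, with $\mu>0$ known. Then $O(\ell\sqrt{L/\mu}\,\log M\,\log Q)$ ray searches suffice.

In both cases each search uses

$$O\bigl(\log(KMQ(1+\Delta/R))\bigr)\tag{15}$$

evaluations. All implied constants are absolute.

*Proof.* Start from $s=0$, where the error is at most $LR^2/2$. Run phases with $\delta=LR^2/4,\ LR^2/8,\dots$, ending with the first $\delta\le\varepsilon$. Every phase has $\delta\ge\varepsilon/2$.

In Step 2,

$$\theta_+/\theta_-\le\min\Bigl\{M^2,\sqrt{48LR^2/(N\delta)}\Bigr\}\le\min\{M^2,\sqrt{32Q}\}.$$

An iteration makes at most $1+\lceil\log_2(J+2)\rceil=O(\ell)$ probes, and each probe makes at most two searches.

For (a), begin each phase with $z=0$ and $N=\lceil28\sqrt{LR^2/\delta}\rceil$. Then $\Lambda_0^2R^2\le N$, so Lemma 8 applies inductively. The values of $N$ sum to $O(\sqrt Q)$.

For (b), we may assume $L/\mu\le Q$, since otherwise (a) already gives the bound. Take $N=\lceil111\sqrt{L/\mu}\rceil$. At the start of a phase, $\|\rho(s)-w_*\|^2\le4\delta/\mu$. Run Algorithm 7 from this same $s$ with each of the vectors

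$$z=2^k\Lambda_0s/M,\qquad k=0,\dots,\lceil2\log_2M\rceil,$$

and keep the best output. One of these vectors equals $\Lambda\rho(s)$ with $\Lambda_0\le\Lambda\le2\Lambda_0$. For that run,

$$\|z-\Lambda w_*\|^2\le\frac{16\Lambda_0^2\delta}{\mu}=\frac{12288L}{N\mu}\le N,$$

so Lemma 8 applies. There are $O(\log Q)$ phases.

In both cases $N=O(\sqrt Q)$ and $\xi=\delta/(2N)$. Substitution in (6) gives (15). $\square$

## 5. Lower Bounds

For bounded $M$ and $\Delta/R$, Theorem 9 gives $O(\sqrt Q\log(KQ))$ evaluations. We now show that the factor $\log K$ cannot be removed or paid just once. The first lemma lets us alter gradients at finitely many points without altering the values there.

**Lemma 10.** Let $s_1,\dots,s_r$ be distinct points. Let the vectors $\alpha_i$ satisfy $\alpha_i^Ts_i=0$ and $\|s_i\|\|\alpha_i\|\le\Gamma$, with $\alpha_i=0$ if $s_i=0$. There is a $C^1$ function $\varphi$ on $\mathbb R^d$ such that

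$$\varphi(s_i)=0,\qquad\nabla\varphi(s_i)=\alpha_i,\qquad\|s\|\|\nabla\varphi(s)\|\le4\Gamma\quad\text{for all }s.$$

Moreover, $\sup_s(|\varphi(s)|+|s^T\nabla\varphi(s)|)$ can be made arbitrarily small.

*Proof.* Take a smooth $\Phi:[0,\infty)\to[0,1]$ that equals one near zero, vanishes on $[1,\infty)$, and has $|\Phi'|\le2$. For $s_i\ne0$, write $u=s/\|s\|$ and $u_i=s_i/\|s_i\|$, and put

$$\varphi_i(s)=\Phi\!\left(\frac{|\log(\|s\|/\|s_i\|)|}{t}\right)\Phi\!\left(\frac{\|u-u_i\|}{t^2}\right)\|s_i\|\,\alpha_i^Tu.$$

For small $t>0$ the supports are disjoint and avoid the origin. Each $\varphi_i$ has the required value and gradient at $s_i$.

Since $\alpha_i^Tu=\alpha_i^T(u-u_i)$, we have $|\varphi_i|\le\Gamma t^2$ and $|s^T\nabla\varphi_i|\le2\Gamma t$. The tangential part of $\|s\|\nabla\varphi_i$ has norm at most $3\Gamma$. Take $\varphi=\sum_i\varphi_i$. $\square$

**Theorem 11.** There are absolute constants $c_0,C_0>0$ with the following property. Let $K,Q\ge C_0$ and $d\ge C_0\sqrt Q\log K$. Every deterministic method that attains accuracy $\varepsilon$ on $\mathcal F(L,R,4R,2,K)$ needs at least $c_0\sqrt Q\log K$ evaluations in the worst case.

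*Proof.* By rescaling, take $L=3$, $R=2$, and $\Delta=8$. Put

$$N=\lfloor\sqrt Q/256\rfloor,\qquad\gamma=\frac1{64N^{3/2}}.$$

An integer $k$ of order $\log K$ is fixed at the end. We count the output as a query and show that $Nk$ queries do not suffice. We may assume that the queries are distinct and that there are exactly $Nk$ of them. Divide them into $N$ stages of $k$ queries.

*The convex function.* For orthonormal vectors $e_0,\dots,e_N$, write $w_j=e_j^Tw$ and define

$$P(w)=\gamma\max\Bigl\{\|w-e_0\|-\tfrac14,\ \max_{1\le j\le N}(-w_j-4j\gamma)\Bigr\},$$

$$H(w)=\min_y\bigl\{P(y)+\tfrac12\|y-w\|^2\bigr\},$$

$$h(w)=\tfrac12(w_0-1)^2+\tfrac12(\|w-e_0\|-1)_+^2+H(w).$$

Since $P$ is convex and $\gamma$-Lipschitz, its Moreau envelope $H$ is convex and has a $1$-Lipschitz gradient. Also $\|\nabla H\|\le\gamma$ and $P-\gamma^2/2\le H\le P$. The minimizing point $y=w-\nabla H(w)$ lies within $\gamma$ of $w$. Deleting pieces of $P$ that are inactive at $y$ changes neither $H(w)$ nor $\nabla H(w)$.

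Thus $h$ is convex and coercive, with a $3$-Lipschitz gradient. At the point $e_0+8N\gamma\sum_{j\ge1}e_j$, which is at distance $1/8$ from $e_0$, its value is at most $-8N\gamma^2$. Hence $P(w_*)<\gamma^2/2$, which gives $\|w_*\|\le2$. Moreover,

$$w_N=0\quad\Longrightarrow\quad h(w)-h_*\ge4N\gamma^2-\frac{\gamma^2}2\ge\frac{3}{4096N^2}>\varepsilon.\tag{16}$$

Finally, $h(0)<1$, while $h(w)\ge2$ for $\|w\|\ge4$. So Definition 1(iii) holds for every $\theta\ge1/2$.

Suppose that $w$ is orthogonal to $e_j,\dots,e_N$. Then $|y_i|\le\gamma$ for $i\ge j$, so the pieces with index above $j$ are inactive at $y$. After they are deleted, orthogonal invariance gives

$$\nabla h(w)=g+\zeta e_j,\qquad g\in\operatorname{span}\{w,e_0,\dots,e_{j-1}\},\qquad|\zeta|\le\gamma.\tag{17}$$

Neither $h(w)$ nor $g$ depends on the choice of $e_j,\dots,e_N$. Indeed, any two admissible choices are related by an orthogonal map that fixes $w,e_0,\dots,e_{j-1}$.

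If $\zeta\ne0$, piece $j$ is active at $y$. Comparing it with the norm piece and with piece $j-1$ gives

$$\|w-e_0\|\le\tfrac14,\qquad\text{and}\qquad w_{j-1}\ge2\gamma\ \text{ if }j\ge2.\tag{18}$$

*The scaling.* Fix a $C^1$ function $\beta:\mathbb R\to[0,1]$ that equals one on $[-3,3]$, vanishes outside $[-15,15]$, and has $|\beta'|\le1/8$.

Stage $j$ will select an interval $I_j\subset[1-\gamma,1+\gamma]$ of length $2^{1-k}\gamma$. Let $\sigma_j$ be a $C^1$ function equal to $-1$ to the left of $I_j$ and to $1$ to its right, with $0\le\sigma_j'\le2^{k+1}/\gamma$. Put

$$\omega_j(\tau)=4\gamma\,\beta\bigl((\tau-1)/\gamma\bigr)\,\sigma_j(\tau).$$

Then $|\omega_j|\le4\gamma$ and $-\frac12\le\omega_j'\le\frac12+2^{k+3}$. Also $\omega_j$ vanishes for $|\tau-1|\ge1/4$.

Let $\chi(\nu)$ be $0$ for $\nu\le0$, be $\sin^2(\pi\nu/(2\gamma))$ on $[0,\gamma]$, and be $1$ for $\nu\ge\gamma$. For $\tau=e_0^Ts>0$ put $\nu_i=e_i^Ts/\tau$, and define

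$$T_1=\omega_1(\tau),\qquad T_j=\chi(\nu_{j-1})\,\omega_j(\tau)+\bigl(1-\chi(\nu_{j-1})\bigr)T_{j-1},\qquad\theta_0(s)=1+\frac{T_N}{\tau}.$$

Put $\theta_0=1$ for $\tau\le0$. Then $\theta_0$ is $C^1$ and $|\theta_0-1|\le1/12$.

Along a ray the $\nu_i$ are constant, so $\tau\theta_0=\tau+T_N$ has derivative at least $1/2$ in $\tau$. Thus $\theta_0+s^T\nabla\theta_0\ge1/2$. Since $(\chi')^2\le(\pi/\gamma)^2\chi$,

$$\sum_{i=1}^{N-1}\left(\frac{\partial T_N}{\partial\nu_i}\right)^2\le64\pi^2\sum_{i=1}^{N-1}\chi(\nu_i)\prod_{l=i+1}^{N-1}\bigl(1-\chi(\nu_l)\bigr)\le64\pi^2.$$

The map $s\mapsto(\tau,\nu)$ has derivative bounded by an absolute constant on $\Omega\cap\{|\tau-1|\le1/4\}$. Hence, for an absolute constant $C_1$,

$$\|s\|\|\nabla\theta_0(s)\|\le C_12^k\theta_0(s)\quad\text{on }\Omega.\tag{19}$$

*The replies.* Fix $e_0$. At the end of stage $j$, choose the unit vector $e_j$ orthogonal to $e_0,\dots,e_{j-1}$ and to all queries so far. This is possible if $d\ge Nk+N+1$.

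Each stage begins with the interval $[1-\gamma,1+\gamma]$. Let $s$ be a query in stage $j$, and let $\tau=e_0^Ts$. If $\tau$ is at most the midpoint of the current interval, keep the right half; otherwise keep the left half. The last interval of the stage is $I_j$.

This fixes $\sigma_j(\tau)=-1$ in the first case and $\sigma_j(\tau)=1$ in the second, with $\sigma_j'(\tau)=0$. In the first case $\tau\le1+\gamma$, and so $\tau+\omega_j(\tau)\le1-3\gamma$. The second case is symmetric. Thus

$$|\tau+\omega_j(\tau)-1|\ge3\gamma.\tag{20}$$

The query is orthogonal to $e_j,\dots,e_N$, and $\chi(0)=\chi'(0)=0$. Hence $\theta_0(s)$ and $\nabla\theta_0(s)$ are already determined. With $w=\theta_0(s)s$ and $g$ as in (17), reply with

$$h(w)\qquad\text{and}\qquad\theta_0(s)g+(s^Tg)\nabla\theta_0(s).\tag{21}$$

These replies do not depend on later choices.

*Consistency.* By (4), the gradient of $h(\theta_0(s)s)$ exceeds the reply by $\theta_0(s)\zeta e_j$. Suppose that $\zeta\ne0$. By (18), $w_0\in[3/4,5/4]$, and $\nu_{j-1}\ge\gamma$ if $j\ge2$. Therefore $w_0=\tau+\omega_j(\tau)$, and (20) gives

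$$|w^T\nabla h(w)|=|w_0(w_0-1)+w^T\nabla H(w)|\ge\tfrac94\gamma-\tfrac54\gamma=\gamma.$$

Assign to this query the vector

$$\alpha=-\frac{\zeta e_j}{s^T\nabla h(w)}.$$

It is orthogonal to $s$, and $\|s\|\|\alpha\|\le5/4$. Assign $\alpha=0$ to the queries with $\zeta=0$.

Apply Lemma 10 and put $\theta=\theta_0\exp\varphi$. By (4), the function $f(s)=h(\theta(s)s)$ gives exactly the replies (21). If $\varphi$ and $s^T\nabla\varphi$ are small enough, then (19) shows that (3) holds with $M=2$ and with $C_12^k+5$ in place of $K$.

Choose the largest $k$ with $C_12^k+5\le K$. All $Nk$ queries are orthogonal to $e_N$, so by (16) none has accuracy $\varepsilon$. $\square$

Thus, for each fixed $a>0$, the deterministic complexity of $\mathcal F(L,R,4R,2,K)$ is $\Theta(\sqrt Q\log K)$ when $K\ge Q^a$ and the hypotheses of Theorem 11 hold.

The last theorem shows that a logarithmic dependence on $K$ requires knowledge of the center.

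**Theorem 12.** Let $N=\lfloor K^2/32\rfloor\ge1$ and $d\ge2N+1$. For every deterministic method there are a unit vector $c$ and a $C^1$ function $\theta$, satisfying (3) on $\mathbb R^d$ with $M=2$, with the following property. For $h(w)=\frac12\|w-c\|^2$, the function

$$f(s)=h\bigl(c+\theta(s-c)(s-c)\bigr)$$

has minimum zero, but its value is at least $1/4$ at the first $N$ queries.

*Proof.* Assume that the queries are distinct. After query $s_i$, choose a unit vector $e_i$ orthogonal to $s_1,\dots,s_i$ and $e_1,\dots,e_{i-1}$. Put

$$y_i=s_i-\frac1{\sqrt{2N}}\sum_{l\le i}e_l,\qquad r_i^2=\|y_i\|^2+1-\frac{i}{2N}.$$

The component along $e_i$ shows that $\|y_i\|^2\ge1/(2N)$. Reply with the value $r_i^2/2\ge1/4$ and the gradient $r_i^2y_i/\|y_i\|^2$.

At the end choose a unit vector $e_{N+1}$ orthogonal to all the $s_i$ and $e_i$, and put

$$c=\frac1{\sqrt{2N}}\sum_{l\le N}e_l+\frac{e_{N+1}}{\sqrt2}.$$

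Then $\|s_i-c\|=r_i$ and $y_i^T(s_i-c)=\|y_i\|^2$. The vector

$$\alpha_i=\frac{y_i}{\|y_i\|^2}-\frac{s_i-c}{r_i^2}$$

is therefore orthogonal to $s_i-c$, and $r_i^2\|\alpha_i\|^2=r_i^2/\|y_i\|^2-1\le2N$.

Apply Lemma 10 at the points $s_i-c$ with $\Gamma=\sqrt{2N}$, and take $\theta=\exp\varphi$. Since $4\Gamma\le K$, condition (3) holds when $\varphi$ and its radial derivative are small enough. Finally, $f(s_i)=r_i^2/2$ and $\nabla f(s_i)=s_i-c+r_i^2\alpha_i$, which are the replies given. $\square$

For convex $h$ and a known center, the horizontal vectors of a conic or fractional function never have to be estimated: ray searches handle every admissible scaling at once. We make no claim for nonconvex $h$, and the algorithm has not been tested numerically. It remains open whether $\log(KQ)$ can be replaced by $\log K$ when $K$ is small, and whether randomization can beat the bound of Theorem 11.
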